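# Certifying Shapley Value Fairness: An Exponential Lower Bound for Three Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Bei, Lu, Wu and Zhou showed that $n$ agents with concave valuations over divisible items can always be given a $1/(\ln n+1)$ fraction of their Shapley values. They also showed that sampling finds a near-optimal allocation with high probability. We prove that the possibility of error cannot be removed at subexponential communication cost.

The equal split has approximation ratio $n$ and needs no communication. For every fixed $\epsilon\in(0,1)$ and large $n$, guaranteeing ratio $(1-\epsilon)n$ requires $2^{\Omega(\epsilon^2n)}$ bits. This applies to deterministic and zero-error protocols, and even to a fully informed planner who only has to prove that her allocation is fair. The bound holds with three items when the agents' values for the whole supply lie in $[1,n^{2n}]$, and with $2n$ items when they lie in $[1,n]$.

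The third item and the presence of complementarities are both necessary. Suppose that the values for the whole supply lie in $[1,R]$. For two items, a one-round deterministic protocol with $\mathrm{poly}(n,\log R)$ bits achieves ratio $3\ln n+8$. For $m$ items that are gross substitutes, ratio $O(\ln n\,(1+\ln m))$ can be certified with $\mathrm{poly}(n,m,\log R)$ bits.

## 1 Introduction

A planner who divides public resources must choose an allocation, and she must also justify it. For the classical objectives the second task is easy. Each agent can check proportionality or envy-freeness by looking at the bundles. With concave valuations, efficiency is proved by announcing one price per item and letting each agent confirm that her bundle is optimal at those prices.

Bei, Lu, Wu and Zhou [4] recently proposed *Shapley Value Fairness* (SVF) for settings in which valuations measure productivity. An agent is entitled to her expected marginal contribution to the optimal welfare when agents arrive in random order. An allocation is $\alpha$-SVF if every agent obtains at least a $1/\alpha$ fraction of this entitlement. They proved that the worst-case ratio for concave valuations is $\Theta(\ln n)$. They also gave a polynomial-time sampling algorithm that comes close to the optimal ratio of each instance with high probability.

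Consider their example of a funding agency. Five proposals return $10$, $3.1$, $3$, $2$ and $1$ per dollar, and the budget covers two of them. The price $3.05$ proves that funding the first two is efficient. To prove a claim about SVF, the agency can publish the proposals, since each consists of a rate and a cap.

Now suppose that the agency distributes money, computing time and laboratory space, and that each applicant can combine them in a very large number of ways. Three prices still prove efficiency. An applicant's entitlement, however, depends on what the others would do in exponentially many coalitions. Is there a short announcement that, once confirmed by every applicant, proves that the allocation is approximately fair? We show that in general there is none, even for ratio $0.99n$.

### 1.1 Our Results

An instance has *range* $R$ if each agent's value for the whole supply lies in $[1,R]$. A *certificate* is a message that names an allocation and that each agent accepts or rejects using only her own valuation. If all agents accept, the allocation must be $\alpha$-SVF. The transcript of a correct deterministic protocol is a certificate, so lower bounds on certificates apply to such protocols. Table 1 summarizes our results. Here $H_n\le\ln n+1$ is the harmonic number.

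| Valuations | Items | Range | Ratio | Certificate length |
|---|---|---|---|---|
| concave | $m$ | any | $n$ | $0$ (equal split) |
| concave | $3$ | $n^{2n}$ | $(1-\epsilon)n$ | at least $2^{\epsilon^2n/40}$ (Theorem 3.1) |
| concave | $2n$ | $n$ | $(1-\epsilon)n$ | at least $2^{\epsilon^2n/40}$ (Theorem 3.1) |
| concave | $m$ | $R$ | $H_n+1$ | $2^n\,\mathrm{poly}(n,m,\log R)$ (Corollary 2.4) |
| concave | $2$ | $R$ | $3H_n+5$ | $\mathrm{poly}(n,\log R)$ (Theorem 4.1) |
| gross substitutes | $m$ | $R$ | $(18+8\ln m)\lceil\log_2n\rceil$ | $\mathrm{poly}(n,m,\log R)$ (Theorem 4.4) |

*Table 1. The lower bounds hold for fixed $\epsilon\in(0,1)$ and sufficiently large $n$.*

Our main result is the lower bound. In both hard classes, every ratio between $H_n+1$ and $(1-\epsilon)n$ has optimal certificate length $2^{\Theta(n)}$. On our hard instances the sampling algorithm of [4] needs only polynomially many bits. The bound is unconditional. Its valuations are piecewise linear with exponentially many pieces. Long descriptions are unavoidable here, since a short description could itself serve as a certificate.

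The last two rows show that the lower bound cannot be extended to two items or to substitutes. For a constant number of items and $R\ge n$, their ratios are optimal up to a constant factor, by the single-item example in [4, Theorem 4.6]. All of these results concern communication. We make no claim about running time.

### 1.2 Related Works

Moulin [11] introduced the Shapley value of the welfare game into fair division with money, and showed that it satisfies several axioms when goods are substitutes. Bei et al. [4] turned it into a benchmark for division without money. Our positive results for general concave valuations use their averaging argument (Lemma 2.1). Our three-item instance also borrows their use of exponentially separated values.

Certificates are the message spaces of Mount and Reiter [12], measured in bits. Nisan and Segal [13] connected this model to nondeterministic communication and proved exponential lower bounds for the efficient allocation of indivisible items. In fair division, Brânzei and Nisan [5] studied the communication needed for cake cutting. Plaut and Roughgarden [14] found an exponential gap between deterministic and randomized protocols for envy-free division of indivisible items between two agents. Their protocols must also recognize when no fair allocation exists. In our problem the economy is convex and a solution always exists.

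Sampling is the standard way to approximate Shapley values [3, 6, 9]. Deterministic algorithms are known to be weaker when the game is given by a black box for coalition values [3, 9]. Such bounds do not settle our question. Our game must arise from concave valuations, the agents may send arbitrary messages, and the planner need not estimate any Shapley value.

## 2 Preliminaries

There are $n\ge2$ agents, forming the set $N$, and $m$ divisible items in unit supply. Each valuation $v_i:[0,1]^m\to\mathbb R_{\ge0}$ is concave, continuous and non-decreasing, with $v_i(\mathbf 0)=0$. We extend it to larger bundles by $v_i(x)=v_i(\min\{x,\mathbf 1\})$, which preserves concavity. Write $V_i=v_i(\mathbf 1)$. An allocation satisfies $\sum_ix_i\le\mathbf 1$. Any leftover can be handed out without harming anyone.

### 2.1 Shapley Value Fairness

Let $f(S)$ be the maximum welfare that coalition $S$ can obtain from the whole supply, and let
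$$\Delta_i(S)=f(S\cup\{i\})-f(S\setminus\{i\})\in[0,V_i].$$
The Shapley value is $\phi_i=\mathbb E_\pi[\Delta_i(S_i^\pi)]$, where $S_i^\pi$ is the set of predecessors of $i$ in a uniformly random order $\pi$. An allocation is *$\alpha$-SVF* if $v_i(x_i)\ge\phi_i/\alpha$ for all $i$. Since $v_i(\mathbf 1/n)\ge V_i/n$, the equal split is $n$-SVF.

**Lemma 2.1** (after [4, Lemma 3.4]). *For each nonempty $S$, let $y(S)$ be an allocation among the members of $S$. Put $\hat y_i=\mathbb E_\pi[y_i(S_i^\pi\cup\{i\})]$. Then $\sum_i\hat y_i\le H_n\mathbf 1$.*

*Proof.* Given the set of the first $j$ agents, the $j$-th agent is a uniform member of it. Her expected bundle is therefore at most $\mathbf 1/j$. Sum over $j$. ∎

### 2.2 Prices and Certificates

The *profit* of agent $i$ at prices $p\ge\mathbf 0$ is
$$u_i(p)=\max_{x\in[0,1]^m}\{v_i(x)-p\cdot x\},$$
and a maximizer is a *demanded* bundle. The function $u_i$ is convex, non-negative and non-increasing, with $u_i(\mathbf 0)=V_i$. A demanded bundle costs at most $V_i$.

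By Lagrangian duality, the maximum welfare of $S$ from a strictly positive supply vector $y$ is $\min_{p\ge\mathbf 0}\{p\cdot y+\sum_{j\in S}u_j(p)\}$. Moreover, the bundles of any optimal allocation are demanded at any minimizer. In particular,
$$f(S)=\min_{p\ge\mathbf 0}\Phi_S(p),\qquad\text{where }\ \Phi_S(p)=p\cdot\mathbf 1+\sum_{j\in S}u_j(p).\tag{1}$$
In an instance of range $R$, every minimizer of $\Phi_S$ satisfies $p\cdot\mathbf 1\le nR$.

**Definition 2.2** (Certificate Scheme). A *box* is a product $X_1\times\dots\times X_n$ of sets of valuations. A *certificate scheme* of length $c$ and ratio $\alpha$ for a class of instances is a family of at most $2^c$ boxes that covers the class. Each box is labeled with one allocation, which must be $\alpha$-SVF for every instance of the class in that box.

A box represents a message, and $X_i$ is the set of valuations with which agent $i$ accepts it. In a deterministic protocol, the inputs that produce a given transcript form a box. A *zero-error* protocol may use random coins, but must always output an $\alpha$-SVF allocation. Its cost is its expected communication on the worst instance.

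For an integer $1\le K\le|S|$, a *$K$-market* for $S$ consists of prices $p\ge\mathbf 0$ and bundles $x_j\in[0,1]^m$ such that
$$\sum_{j\in S}x_j=K\mathbf 1\qquad\text{and}\qquad v_j(x_j)-p\cdot x_j\ge u_j(p)-n^{-2}\quad\text{for all }j\in S.$$
Each agent can check her own inequality.

**Lemma 2.3.** *In an instance of range $R$, some $K$-market for $S$ can be written with $O(nm\log(nmR))$ bits.*

*Proof.* Duality with supply $K\mathbf 1$ gives prices with $p\cdot\mathbf 1\le nR$ and demanded bundles $x_j$. By monotonicity we may take the bundles to sum to $K\mathbf 1$. Let $\zeta=1/\lceil4mn^3R\rceil$. Replace $x_j$ by $(1-\zeta)x_j+\zeta\frac K{|S|}\mathbf 1$. Then round each coordinate up or down to a multiple of $\zeta/n$, keeping the total of each item fixed. The new bundle lies in $[0,1]^m$, between $(1-\zeta)x_j$ and $x_j+2\zeta\mathbf 1$. Round the prices down to multiples of $\zeta$. Each agent now falls short of her optimal profit by at most $\zeta(R+2nR+m)\le n^{-2}$. ∎

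**Corollary 2.4.** *Concave instances of range $R$ have a certificate scheme of ratio $H_n+1$ and length $O(2^nnm\log(nmR))$.*

*Proof.* Announce a $1$-market, with bundles $y(S)$, for every nonempty $S$. By (1), $f(S)\le\sum_{j\in S}v_j(y_j(S))+1/n$. Hence $\Delta_i(S)\le v_i(y_i(S))+1/n$ for $i\in S$. Jensen's inequality gives $\phi_i\le v_i(\hat y_i)+v_i(\mathbf 1/n)$. The allocation $x_i=(\hat y_i+\mathbf 1/n)/(H_n+1)$ is feasible by Lemma 2.1, and it is $(H_n+1)$-SVF by concavity. ∎

## 3 Lower Bound for Concave Valuations

We now show that exponential length is necessary even for a far weaker ratio.

**Theorem 3.1** (Lower Bound). *Fix $\epsilon\in(0,1)$ and let $n$ be sufficiently large. Every certificate scheme of ratio $(1-\epsilon)n$ has length at least $2^{\epsilon^2n/40}$ on each of the following classes:*

1. *concave instances with three items and range $n^{2n}$;*
2. *concave instances with $2n$ items and range $n$.*

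*The same bound holds for the cost of zero-error protocols.*

In both constructions, most agents are *candidates* who need one common item. For each coalition, two numbers held by different agents determine which candidate makes a large contribution. Any allocation gives some candidate little of the common item. We show that a short message cannot rule out that the numbers favor this candidate in almost every coalition.

All valuations in this section are generated by finite lists of *plans*. A plan is a bundle $z\in[0,1]^m$ with a yield $Y\ge0$. The list $(z_s,Y_s)_s$ generates
$$v(x)=\max\Big\{\sum_s\lambda_sY_s:\ \lambda\ge0,\ \sum_s\lambda_s\le1,\ \sum_s\lambda_sz_s\le x\Big\}.$$
This valuation is concave, continuous and non-decreasing. All our plans have $z_s\ne\mathbf 0$, so $v(\mathbf 0)=0$. The profit function is $u(p)=\max\{0,\max_s(Y_s-p\cdot z_s)\}$.

### 3.1 Tables and Large Boxes

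Set
$$k=\lceil\epsilon n/4\rceil,\qquad d=\lfloor\epsilon k/8\rfloor,\qquad c_0=\epsilon^22^d/16.$$
For large $n$ we have $d\ge2$ and $c_0\ge2\cdot2^{\epsilon^2n/40}$. Let $\mathcal S=\{S\subseteq[k]:d\le|S|\le k-d\}$. Give $S\in\mathcal S$ the weight
$$\omega(S)=\frac1{(k+1)\binom k{|S|}}.$$
This is the probability that, among the agents $1,\dots,k$, exactly those in $S$ precede a fixed further agent. The total weight of $\mathcal S$ is $1-2d/(k+1)\ge1-\epsilon/4$. Since $\binom k{|S|}\ge\binom kd\ge2^d$, each weight is at most $2^{-d}$.

Let $\Omega$ be a finite set. A *table* $h$ assigns a pair $h(S)=(h_1(S),h_2(S))\in\Omega^2$ to each $S\in\mathcal S$. Its $2|\mathcal S|$ entries are divided among *owners*, so that the two entries of each $S$ have different owners. A *box of tables* is a product $\prod_jX_j$, where $X_j$ is a set of assignments to the entries of owner $j$. It is *large* if it contains at least an $\exp(-c_0)$ fraction of all tables. A *matching* is a set $\mathcal P\subseteq\Omega^2$ in which no two pairs have the same first or the same second coordinate.

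The next lemma is an application of the blowing-up phenomenon [1]. We use McDiarmid's inequality [10]: if $D$ is a function of independent variables, and changing the $s$-th variable changes $D$ by at most $a_s$, then $\Pr[D\le\mathbb ED-t]\le\exp(-2t^2/\sum_sa_s^2)$ for $t\ge0$.

**Lemma 3.2.** *Let $\mathcal P$ be a matching with $|\mathcal P|\ge(1-n^{-2})|\Omega|$. Every large box contains a table $h$ for which the sets $S$ with $h(S)\in\mathcal P$ have total weight at least $1-\epsilon/2-n^{-2}$.*

*Proof.* Extend $\mathcal P$ to a matching $\mathcal P'$ of size $|\Omega|$. Draw a table $g$ by choosing each $g(S)$ independently and uniformly from $\mathcal P'$. The sets with $g(S)\notin\mathcal P$ have expected weight at most $n^{-2}$. No owner holds both entries of a pair, so the entries of any one owner are independent and uniform.

Let $D_j$ be the least total weight of entries that owner $j$ must change to move her part of $g$ into $X_j$, where an entry of $S$ has weight $\omega(S)$. Let $\mu_j$ be the density of $X_j$, and let $A_j$ be the sum of the squared weights of her entries. McDiarmid's inequality gives
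$$\mu_j=\Pr[D_j=0]\le\exp\big(-2(\mathbb ED_j)^2/A_j\big).$$
We have $\sum_jA_j=2\sum_S\omega(S)^2\le2^{1-d}$ and $\sum_j\ln(1/\mu_j)\le c_0$. By the Cauchy–Schwarz inequality,
$$\sum_j\mathbb ED_j\le\sum_j\sqrt{\tfrac12A_j\ln(1/\mu_j)}\le\sqrt{2^{-d}c_0}=\epsilon/4.$$
Let every owner make her cheapest change. The resulting table $h$ lies in the box. The expected weight of the sets with $h(S)\in\mathcal P$ is at least $(1-\epsilon/4)-n^{-2}-\epsilon/4$. ∎

### 3.2 Three Items

There are $k$ *incumbents*, indexed by $[k]$, and $\ell=n-k$ candidates. The price of item 1 will tell the incumbents which of them are present. Two of them then consume the amounts of item 2 written in the table. The leftover of item 2 decides which candidate makes the best use of item 3.

Let $\Lambda=n^{2\ell}$, $\Omega=\{0,\frac1\Lambda,\dots,\frac{\Lambda-1}\Lambda\}$ and $Q=16^{k+1}\Lambda$. For $S\in\mathcal S$ put $w(S)=\sum_{j\in S}2^j$. These are distinct positive integers below $2^{k+1}$. The smallest member of $S$ owns $h_1(S)$, and the second smallest owns $h_2(S)$. A table $h$ defines the following instance.

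* Incumbent $j$ has one plan for each $S\in\mathcal S$ that contains $j$. Its bundle is $(a,b,0)$, where $a=2^j/w(S)$ and $b$ is the entry of $h(S)$ that she owns, or $0$ if she owns neither. Its yield is $Q(a-a^2/2^{j+1})$.
* Candidate $t\in[\ell]$ has one plan, with bundle $(0,\sigma_t,1)$ and yield $W_t$, where $\sigma_t=n^{-2t}$ and $W_t=n^{\ell-t}$.

All yields lie in $[1,Q]$, and $Q\le n^{2n}$ for $n\ge16$. Define
$$\mathcal P_t=\{(b,b')\in\Omega^2:b+b'=1-\sigma_t\}.$$
This is a matching of size $(1-\sigma_t)\Lambda+1\ge(1-n^{-2})|\Omega|$.

**Lemma 3.3.** *Let $S\in\mathcal S$ satisfy $h(S)\in\mathcal P_t$, and let $C$ be any set of candidates other than $t$. Then the marginal contribution of candidate $t$ to $S\cup C$ is at least $(1-2/n)W_t$.*

*Proof.* Let every incumbent in $S$ run her plan for $S$, and let $Y$ be their total yield. Together they use $(1,1-\sigma_t,0)$. What remains is the bundle of candidate $t$. So the coalition together with $t$ has welfare at least $Y+W_t$.

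To bound the welfare without $t$, we apply (1) at the prices
$$p_1=Q\Big(1-\frac1{w(S)}\Big),\qquad p_2=\frac{W_t}{n\sigma_t}\le\Lambda,\qquad p_3=\frac{W_t}n.$$
A candidate $s>t$ has $W_s\le p_3$. A candidate $s<t$ has $p_2\sigma_s=W_tn^{2(t-s)-1}\ge W_s$. Hence every member of $C$ has profit $0$.

Now fix $j\in S$. The yield of her plan for a set $T$, minus its cost in item 1, equals
$$Q\,2^{j-1}\left[\frac1{w(S)^2}-\Big(\frac1{w(S)}-\frac1{w(T)}\Big)^2\right].$$
The same formula with $0$ in place of $1/w(T)$ describes running no plan. In that case, and for every $T\ne S$, the squared difference is at least $16^{-(k+1)}$. So the plan for $S$ leads every alternative by at least $\Lambda$. Its cost in item 2 is at most $p_2\le\Lambda$, so it is optimal at $p$. Therefore
$$f(S\cup C)\le p\cdot\mathbf 1+Y-p_1-p_2(1-\sigma_t)=Y+p_2\sigma_t+p_3=Y+\frac{2W_t}n.\qquad∎$$

*Proof of Theorem 3.1(1).* Each valuation depends only on the entries that the agent owns. Thus the tables whose instances lie in a given box of valuations form a box of tables. We claim that no allocation $x$ is $(1-\epsilon)n$-SVF throughout a large box.

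Some candidate $t$ receives at most $1/\ell$ of item 3, so $v_t(x_t)\le W_t/\ell$. Apply Lemma 3.2 to $\mathcal P_t$. Marginal contributions are non-negative, so by Lemma 3.3 the resulting instance has
$$\phi_t\ge(1-2/n)(1-\epsilon/2-n^{-2})\,W_t.$$
Since $\ell\ge(1-\epsilon/4)n-1$, this exceeds $(1-\epsilon)n\cdot W_t/\ell$ for large $n$. The claim follows.

A scheme of length $c$ therefore covers at most a $2^c\exp(-c_0)$ fraction of the tables. To cover all of them it needs $c\ge c_0$.

Finally, consider a zero-error protocol of cost $c$. By averaging and Markov's inequality, we can fix its coins so that it stops within $2c$ bits on at least half of the tables. These runs give at most $2^{2c}$ boxes, none of them large. Hence $2^{2c}\exp(-c_0)\ge1/2$, which gives $c\ge c_0/2$ for large $n$. ∎

### 3.3 Bounded Valuations

With more items, the construction needs no large numbers. Every plan below uses one unit of each listed item.

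Let $r=\lceil\sqrt n\rceil$. There are $k$ *markers* indexed by $[k]$, $r$ identical copies of each of two *firms*, and $\ell=n-k-2r$ candidates indexed by $\Omega=\mathbb Z_\ell$. Firm $s\in\{1,2\}$ owns all entries $h_s(S)$. The items are a *prize* and, for each $s$, a *site*, items $a_{s,j}$ for $j\in[k]$, and items $b_{s,z}$ for $z\in\mathbb Z_\ell$. We add worthless items to reach $2n$.

* Marker $j$ has one plan. It uses $a_{1,j}$ and $a_{2,j}$, and yields $4$.
* A copy of firm $s$ has one plan for each $T\in\mathcal S$. It uses site $s$, all $a_{s,j}$ with $j\notin T$, and all $b_{s,z}$ with $z\ne h_s(T)$. It yields $\ell+k-|T|$.
* Candidate $t$ has one plan for each $z\in\mathbb Z_\ell$. It uses the prize, $b_{1,z}$ and $b_{2,z+t}$, and yields $1$.

The range is $n$. Let $\mathcal P_t=\{(z,z+t):z\in\mathbb Z_\ell\}$, a matching of size $|\Omega|$.

**Lemma 3.4.** *Suppose that a coalition contains a copy of each firm, does not contain candidate $t$, and has marker set $S\in\mathcal S$ with $h(S)\in\mathcal P_t$. Then the marginal contribution of $t$ to it is $1$.*

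*Proof.* The markers in $S$, together with one copy of each firm running its plan for $S$, yield $Y=4|S|+2(\ell+k-|S|)$. They leave the prize, $b_{1,h_1(S)}$ and $b_{2,h_2(S)}$ unused. So the welfare with $t$ is at least $Y+1$.

Price each site at $k-|S|+1$, each $a_{s,j}$ with $j\in S$ at $2$, and each $b_{s,z}$ with $z\ne h_s(S)$ at $1$. All other items are free. The prices sum to $Y$. The markers in $S$ have profit $0$. So do the candidates other than $t$, since each of their plans uses an item of price $1$. For firm $s$, the yield of the plan for $T$ minus its cost is
$$-|S\,\triangle\,T|+\mathbb 1[h_s(T)\ne h_s(S)]\le0.$$
By (1), the welfare without $t$ is at most $Y$. The contribution is thus at least $1$, and it cannot exceed $V_t=1$. ∎

*Proof of Theorem 3.1(2).* A box of valuations again induces a box of tables, by intersecting the conditions on the copies of each firm. Fix a large box and an allocation. Some candidate $t$ gets at most $1/\ell$ of the prize, and hence has value at most $1/\ell$.

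The probability that she precedes all copies of a given firm is $1/(r+1)$. By Lemmas 3.2 and 3.4, the box contains an instance with
$$\phi_t\ge1-\epsilon/2-n^{-2}-2/(r+1).$$
For large $n$ this exceeds $(1-\epsilon)n/\ell$. The counting argument of part (1) completes the proof. ∎

**Remarks.** The theorem also bounds the number of queries of deterministic algorithms, even if queries have real arguments. In our instances, a demand query can be answered by naming one plan or the empty bundle. The answer to a value query is determined by at most $m+1$ plans. Each query thus has at most $2^{\mathrm{poly}(n)}$ possible answers, and ratio $(1-\epsilon)n$ requires $2^{\Omega(\epsilon^2n)}$ queries.

In contrast, the sampling algorithm of [4, Theorem 3.8] uses polynomially many bits on these instances. It evaluates $f$ on polynomially many coalitions and then solves one allocation program. Here each of these is a linear program with coefficients of polynomial length. Its dual has polynomially many variables and is separated by demand queries, so the ellipsoid method applies [7].

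## 4 Short Certificates for Restricted Valuations

We show that the lower bound needs both its third item and its complementarities.

### 4.1 Two Items

**Theorem 4.1.** *For concave instances with two items and range $R$, there is a deterministic protocol that outputs a $(3H_n+5)$-SVF allocation. Each agent sends a single message of $\mathrm{poly}(n,\log R)$ bits, and all messages are sent simultaneously.*

The messages need not determine the Shapley values. Instead, the planner builds three allocations for each coalition. We show that one of them nearly pays each member her marginal contribution, whatever the true instance is. We assume $n\ge5$, since otherwise the equal split suffices.

**The messages.** Let $\delta=n^{-9}$. Let $\Gamma$ consist of the numbers $(1+\delta)^s-1$ for $s=0,1,2,\dots$, up to the first one that is at least $2nR$. Agent $j$ reports $u_j(p)$ for every $p\in\Gamma^2$, rounded down to a multiple of $\delta$. The planner picks any concave instance $\tilde v$ of range $R$ that gives the same reports. We mark all quantities of that instance with a tilde. Note that $|V_j-\tilde V_j|\le\delta$.

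**Lemma 4.2.** *For every agent $j$, all $p\in[0,2nR]^2$ and every bundle $x$:*

* (a) *$|u_j(p)-\tilde u_j(p)|\le\delta(3+p_1+p_2)$, and the bound improves to $\delta(2+p_1)$ if $p_2\in\Gamma$;*
* (b) *$|u_j(p)-\tilde u_j(p)|\le5\delta V_j$;*
* (c) *$\tilde v_j(x)\le v_j(x+\mathbf 1/n)+5\delta V_j$.*

*Proof.* Round $p$ down to $g\in\Gamma^2$, so that $0\le p_e-g_e\le\delta(1+g_e)$ for each item $e$. If $z$ is demanded at $g$, then
$$0\le u_j(g)-u_j(p)\le(p-g)\cdot z\le\min\{\|p-g\|_1,\ \delta(2+V_j)\}.$$
The same holds for $\tilde u_j$ with $\tilde V_j$, and $|u_j(g)-\tilde u_j(g)|\le\delta$. This gives (a) and (b).

By duality, $v_j(x+\mathbf 1/n)=u_j(q)+q\cdot(x+\mathbf 1/n)$ for some $q\ge\mathbf 0$. This forces $q\cdot\mathbf 1\le nR$. Since $\tilde v_j(x)\le\tilde u_j(q)+q\cdot x$, part (c) follows from (b). ∎

**The three allocations.** Fix a nonempty coalition $S$. Let $\tilde p$ minimize $\tilde\Phi_S$. Let $y^0(S)$ be an optimal allocation for $S$ under $\tilde v$ that uses the whole supply.

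For $j\in S$ and $\rho\ge0$, put $\kappa_j=\tilde V_j/n$ and define a smoothed demand for item 1:
$$q_j(\rho)=\frac{\tilde u_j(\rho,\tilde p_2)-\tilde u_j(\rho+\kappa_j,\tilde p_2)}{\kappa_j}.$$
This function is continuous and non-negative. It is at most the amount of item 1 in any bundle demanded under $\tilde v_j$ at $(\rho,\tilde p_2)$, so $\rho\,q_j(\rho)\le\tilde V_j$. From now on let $\rho$ be the least non-negative number with $\sum_{j\in S}q_j(\rho)\le1$, and write $q_j=q_j(\rho)$. Then $\rho\le nR$, and $\sum_{j\in S}q_j=1$ if $\rho>0$. Set $y_j^1(S)=(q_j,0)$. Define $y^2(S)$ in the same way with the items exchanged.

**Lemma 4.3.** *For every $i\in S$,*
$$\Delta_i(S)\le\max_{s\in\{0,1,2\}}v_i\big(y_i^s(S)+\mathbf 1/n\big)+2V_i/n.$$

*Proof.* Write $V=V_i$, $\Delta=\Delta_i(S)$, $y^s=y^s(S)$ and $G=\Phi_{S\setminus\{i\}}$. Let $p$ minimize $G$. Both $p$ and $\tilde p$ lie in $[0,nR]^2$. By (1), every price vector $r\ge\mathbf 0$ satisfies
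$$\Delta\le G(r)-G(p)+u_i(r).\tag{2}$$
We will choose $r$ according to the positions of $p$ and $\tilde p$. We first record four facts.

A demanded bundle of agent $i$ costs at most $V$. Hence
$$u_i(r)\le v_i(\mathbf 1/n)\qquad\text{if }r\ge nV\mathbf 1.\tag{3}$$
By monotonicity and convexity, for every agent $j$ and $\theta\in[0,1]$,
$$u_j(r)\le u_j(r')+(1-\theta)V_j\qquad\text{if }r\ge\theta r'.\tag{4}$$
Let $B=\tilde p\cdot y_i^0$, so that $B\le\tilde V_i\le2V$. Since $B+\tilde u_i(\tilde p)=\tilde v_i(y_i^0)$, Lemma 4.2(b) and (c) give
$$B+u_i(\tilde p)\le v_i(y_i^0+\mathbf 1/n)+10\delta V.\tag{5}$$
Finally, the convex function $\tilde G(r)-r\cdot y_i^0$ is at least $\sum_{j\in S\setminus\{i\}}\tilde v_j(y_j^0)$, with equality at $\tilde p$. It is therefore non-increasing along the segment $r(\theta)=(1-\theta)p+\theta\tilde p$. Thus
$$\tilde G(r(\theta'))-\tilde G(r(\theta))\le(\theta'-\theta)B\qquad\text{for }0\le\theta\le\theta'\le1.\tag{6}$$

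Let $P_e=\max\{p_e,\tilde p_e\}$. By symmetry, assume $P_1\le P_2$. Let $\eta=n^{-7}$.

*Case 1: $P_2\le2nV$.* By Lemma 4.2(a), $|G-\tilde G|\le7n^2\delta V$ at both $p$ and $\tilde p$. Taking $r=\tilde p$ in (2) and using (6), we get $\Delta\le B+u_i(\tilde p)+14n^2\delta V$. The claim follows from (5).

*Case 2: $P_2>2nV$ and $|p_2-\tilde p_2|\ge\eta P_2$.* The gaps of $\Gamma$ that meet $[0,P_2]$ have length at most $2\delta P_2$. So every closed subinterval of $[0,1]$ of length $2\delta/\eta=2n^{-2}$ contains a $\theta$ with $r_2(\theta)\in\Gamma$. Choose such points $\theta_1\le2n^{-2}$ and $\theta_2\ge1-2n^{-2}$. At $r(\theta_1)$ and $r(\theta_2)$, Lemma 4.2(a) gives $|G-\tilde G|\le n\delta(2+P_1)$.

For $0<\theta\le\theta_2$, the average slope of the convex function $G(r(\cdot))$ on $[0,\theta]$ is at most its average slope on $[\theta_1,\theta_2]$. Using (6) and $\theta_2-\theta_1\ge1/2$, we obtain
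$$G(r(\theta))-G(p)\le\theta\,\big(B+4n\delta(2+P_1)\big).\tag{7}$$

If $P_1\le2n^2V$, take $\theta=\theta_2$. Then (2), (4) and (7) give
$$\Delta\le B+u_i(\tilde p)+(16n^3\delta+2n^{-2})V,$$
and the claim follows from (5).

If $P_1>2n^2V$, take $\theta=nV/P_1<1/(2n)$. Then $r(\theta)\ge\theta\,(P_1,P_2)\ge nV\mathbf 1$. Now (2), (3) and (7) give
$$\Delta\le v_i(\mathbf 1/n)+V/n+12n^2\delta V,$$
which again suffices.

*Case 3: $P_2>2nV$ and $|p_2-\tilde p_2|<\eta P_2$.* Here $p_2\ge nV$. By (4) and Lemma 4.2(b), every $j\in S$ and $a\in[0,2nR]$ satisfy
$$|u_j(a,p_2)-\tilde u_j(a,\tilde p_2)|\le(\eta+5\delta)V_j\le2\eta\tilde V_j.$$
So the true quotient
$$q_j'=\frac{u_j(\rho,p_2)-u_j(\rho+\kappa_j,p_2)}{\kappa_j}$$
differs from $q_j$ by at most $\tau:=4n\eta=4n^{-6}$. We claim that
$$\Delta\le a(q_i+n\tau)+u_i(a,p_2)\qquad\text{for all }a\in[0,\rho].\tag{8}$$
If $a\le p_1$, take $r=p$ in (2). If $a>p_1$, then $\rho>0$, and so $\sum_{j\in S}q_j=1$. Convexity gives $u_j(p)-u_j(a,p_2)\ge(a-p_1)q_j'$. Hence
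$$G(a,p_2)-G(p)\le(a-p_1)\Big(1-\sum_{j\in S\setminus\{i\}}q_j'\Big)\le a(q_i+n\tau),$$
and (8) follows from (2).

If $\rho>2n^2V$, then $q_i\le\tilde V_i/\rho\le n^{-2}$. Taking $a=nV$ in (8) and using (3), we get $\Delta\le v_i(\mathbf 1/n)+V/n+n^2\tau V$, which suffices.

If $\rho\le2n^2V$, let $z$ and $z'$ be bundles that $i$ demands at $(\rho,p_2)$ and $(\rho+\kappa_i,p_2)$, respectively. Their amounts of item 1 satisfy $z'(1)\le q_i'\le z(1)$. Each $x\in\{z,z'\}$ has $x(2)\le V/p_2\le1/n$ and
$$v_i(x)\ge u_i(\rho,p_2)-\kappa_i+\rho\,x(1).$$
By concavity, both properties pass to a convex combination with $x(1)=q_i'$. This combination is at most $y_i^1+\mathbf 1/n$. Taking $a=\rho$ in (8) gives
$$\Delta\le v_i(y_i^1+\mathbf 1/n)+\kappa_i+\rho(n+1)\tau.$$
The last two terms sum to at most $(1+\delta)V/n+16n^{-3}V\le2V/n$. ∎

*Proof of Theorem 4.1.* Define $\hat y_i^s$ as in Lemma 2.1, and let
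$$b_i=\hat y_i^0+\hat y_i^1+\hat y_i^2+\tfrac5n\mathbf 1,\qquad\alpha=3H_n+5.$$
The allocation $x_i=b_i/\alpha$ depends only on the messages, and it is feasible by Lemma 2.1. Lemma 4.3 and concavity give
$$\phi_i\le\sum_{s=0}^2v_i(\hat y_i^s+\mathbf 1/n)+2v_i(\mathbf 1/n)\le5\,v_i(b_i/5)\le\alpha\,v_i(x_i).\qquad∎$$

### 4.2 Gross Substitutes

We say that a concave valuation satisfies *gross substitutes* if its profit function is submodular (cf. [2]):
$$u(p\vee q)+u(p\wedge q)\le u(p)+u(q),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This class includes all additively separable concave valuations. For it, logarithmically many markets can replace the exponentially many markets of Corollary 2.4.

**Theorem 4.4.** *Gross substitutes instances with $m$ items and range $R$ have a certificate scheme of ratio $(18+8\ln m)\lceil\log_2n\rceil$ and length $O(nm\log n\,\log(nmR))$.*

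The proof compares a random coalition with a fractional solution at the cost of a logarithmic factor, in the spirit of Karger's sampling theorem for matroids [8]. Say that $S$ *covers* a $K$-market $(p,x)$ for $N$ if $\sum_{j\in S}x_j\ge\mathbf 1$.

**Lemma 4.5.** *Under gross substitutes, if $S$ covers $(p,x)$ and $i\notin S$, then $\Delta_i(S)\le v_i(x_i)+1/n$.*

*Proof.* For $\mathbf 0\le q\le p$ we have $u_j(q)\ge u_j(p)+(p-q)\cdot x_j-n^{-2}$. Summing over $j\in S$ and using the covering condition gives $\Phi_S(q)\ge\Phi_S(p)-|S|n^{-2}$. Let $q^*$ minimize $\Phi_S$. By submodularity,
$$\Phi_S(q^*\vee p)\le\Phi_S(q^*)+\Phi_S(p)-\Phi_S(q^*\wedge p)\le f(S)+|S|n^{-2}.$$
Also $u_i(q^*\vee p)\le u_i(p)\le v_i(x_i)+n^{-2}$. Add these inequalities and apply (1) to $S\cup\{i\}$. ∎

*Proof of Theorem 4.4.* Let $L=\lceil\log_2n\rceil$. The certificate lists a $2^t$-market $(p^t,x^t)$ for $N$, for each $1\le t<L$. Lemma 2.3 bounds its length. Put $x_i^L=\mathbf 1$ and allocate
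$$x_i=\frac1L\sum_{t=1}^L2^{-t}x_i^t.$$
This is feasible because $n\le2^L$.

Fix an agent $i$, a level $t<L$ and an item $e$. Generate the random order by independent uniform arrival times in $[0,1]$, and condition on agent $i$ arriving at time $s$. Let $Z=\sum_{j\in S_i^\pi}x_j^t(e)$. We have $\sum_{j\ne i}x_j^t(e)\ge2^{t-1}$, and $1-\exp(-a)\ge a/2$ for $a\in[0,1]$. Therefore
$$\Pr[Z<1]\le\mathbb E[\exp(1-Z)]\le\exp(1-s2^{t-2}).$$
By a union bound over the items, $S_i^\pi$ fails to cover level $t$ with probability at most
$$\int_0^\infty\min\{1,\ m\exp(1-s2^{t-2})\}\,ds=(2+\ln m)\,2^{2-t}.$$

Regard level $L$ as always covered. The conclusion of Lemma 4.5 holds there because $\Delta_i(S)\le V_i$. Level $t$ is the lowest covered level with probability at most $(2+\ln m)2^{3-t}$, which is trivially true for $t=1$. Since $1/n\le2\cdot2^{-L}V_i$, we conclude that
$$\phi_i\le\frac1n+8(2+\ln m)\sum_{t=1}^L2^{-t}v_i(x_i^t)\le(18+8\ln m)\sum_{t=1}^L2^{-t}v_i(x_i^t).$$
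By concavity and $v_i(\mathbf 0)=0$, the last sum is at most $L\,v_i(x_i)$. ∎

## 5 Conclusion

For concave valuations, a logarithmic approximation of the Shapley value always exists and can be found by sampling. We showed that in the worst case no ratio below $(1-\epsilon)n$ can be certified with subexponential communication, already with three items and range $n^{2n}$. With two items, or with gross substitutes, short certificates achieve logarithmic or polylogarithmic ratios.

Several questions remain. We do not know whether the factor $\ln m$ in Theorem 4.4 is necessary. The planner in Theorem 4.1 averages over all coalitions, and it would be useful to obtain the same guarantee in deterministic polynomial time. It is also open which limited forms of complementarity admit short certificates for three or more items.

## References

[1] R. Ahlswede, P. Gács and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 34, 1976.

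[2] L. M. Ausubel and P. R. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1, 2002.

[3] Y. Bachrach, E. Markakis, E. Resnick, A. D. Procaccia, J. S. Rosenschein and A. Saberi. Approximating power indices: theoretical and empirical analysis. *Autonomous Agents and Multi-Agent Systems* 20, 2010.

[4] X. Bei, P. Lu, X. Wu and S. Zhou. Fair division by contribution: a Shapley value perspective. arXiv:2606.16743, 2026.

[5] S. Brânzei and N. Nisan. Communication complexity of cake cutting. *EC*, 2019. arXiv:1709.09876.

[6] G. Greco and F. Scarcello. Mechanisms for fair allocation problems: no-punishment payment rules in fully verifiable settings. arXiv:1209.3418, 2012.

[7] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming* 82, 1998.

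[9] D. Liben-Nowell, A. Sharp, T. Wexler and K. Woods. Computing Shapley value in supermodular coalitional games. *COCOON*, 2012.

[10] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[11] H. Moulin. An application of the Shapley value to fair division with money. *Econometrica* 60, 1992.

[12] K. Mount and S. Reiter. The informational size of message spaces. *Journal of Economic Theory* 8, 1974.

[13] N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory* 129, 2006.

[14] B. Plaut and T. Roughgarden. Communication complexity of discrete fair division. *SODA*, 2019. arXiv:1711.04066.
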